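# Multi-Agent Contract Design Beyond Explicit Priors: How to Screen Many Agents without Listing Their Type Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian hidden-action problems in which a principal hires many agents, observes one outcome per agent, and earns an increasing submodular reward in $[0,1]$. For DR-submodular rewards, Castiglioni, Marchesi and Gatti compute a dominant-strategy incentive compatible (DSIC) menu of randomized contracts with utility at least $(1-1/e)R-P-\epsilon$. Here $R$ and $P$ are the expected reward and payment of any DSIC menu. Their running time grows with the support of the prior, so it is exponential even for independent types.

We determine the cost of this guarantee when the prior is available only through a probability oracle. For every fixed $\epsilon$, an exactly DSIC menu attaining it can be sampled in time $|I|^{O(\log|I|/\log\log|I|)}$, where the instance size $|I|$ excludes the prior. For $\epsilon\le 1/200$ and rewards given by a value oracle, this exponent is optimal up to a constant factor.

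We also give two polynomial-time results. The first covers independent types. The second covers every prior, for fixed $\epsilon$, when the reward is an explicit mixture of budget-additive functions and agents have polylogarithmically many types and outcomes. All our algorithms achieve the stronger bound $(1-e^{-\tau})R-\tau P-\epsilon$ for all $\tau\in[0,1]$ at once.

## 1 Introduction

A principal who delegates work faces two kinds of uncertainty. Actions are hidden, so payments must be tied to outcomes. Abilities and costs are private, so the principal gains from asking each agent for their *type* before choosing the contracts.

Castiglioni, Marchesi and Gatti [1] study this problem when each agent produces an individual outcome and the reward depends on all the outcomes together. Their paper culminates in an algorithm for Bayesian instances (Theorem 8 and Corollary 4 of the arXiv version). For DR-submodular rewards, it returns a DSIC menu with utility at least
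$$(1-1/e)R_\Gamma-P_\Gamma-\epsilon \tag{1}$$
for every DSIC menu $\Gamma$ with expected reward $R_\Gamma$ and expected payment $P_\Gamma$. The input must list every type profile in the support of the prior.

That list is rarely short. A firm with $n$ salespersons, each independently experienced or not, already faces $2^n$ profiles. These profiles cannot be treated separately, because incentive constraints link any two that differ in one report. We ask what (1) costs when the prior is not listed.

### 1.1 Original Contributions

Our main result, Theorem 2, extends (1) to every prior whose probabilities can be evaluated. It improves on [1] for listed priors as well, in two ways.

- It needs only ordinary submodularity, which is weaker than DR-submodularity.
- It guarantees $(1-e^{-\tau})R_\Gamma-\tau P_\Gamma-\epsilon$ for every $\tau\in[0,1]$.

When $R_\Gamma/e\le P_\Gamma<R_\Gamma$, the best $\tau$ gives $R_\Gamma-P_\Gamma-P_\Gamma\ln(R_\Gamma/P_\Gamma)>0$, up to $\epsilon$. In contrast, (1) is vacuous once $P_\Gamma\ge(1-1/e)R_\Gamma$.

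The table gives the cost of drawing the contracts for one reported profile.

| Prior | Rewards | Cost | Result |
|---|---|---|---|
| Listed | Submodular | $\mathrm{poly}(\lvert I\rvert,1/\epsilon)$ times the support size | Theorem 2 |
| Independent | Submodular | $\mathrm{poly}(\lvert I\rvert,1/\epsilon)$ | Corollary 1 |
| Arbitrary | Submodular | $\lvert I\rvert^{O(\log\lvert I\rvert/\log\log\lvert I\rvert)}$ for fixed $\epsilon$ | Theorem 2 |
| Arbitrary | DR-submodular | $\lvert I\rvert^{\Omega(\log\lvert I\rvert/\log\log\lvert I\rvert)}$ value queries needed for $\epsilon\le1/200$ | Theorem 1 |
| Arbitrary | Budget-additive mixtures | Polynomial for fixed $\epsilon$, with polylogarithmically many types and outcomes | Theorem 3 |

Section 2 introduces the model, and Section 3 splits a menu into single-agent pieces. Section 4 gives the lower bound and the matching algorithm. Section 5 gives the polynomial-time algorithm for arbitrary priors. Proofs are in the appendices.

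We do not treat the supermodular rewards also studied in [1]. Our lower bound uses polynomially many types and outcomes, and we leave open whether general submodular rewards become easier when these are few.

### 1.2 Related Works

**Works on contracts.** Menus of randomized contracts and their linear formulation are due to [2]; see also [3]. Teams with one joint outcome are studied in [4]. For private types, Cacciamani et al. [5] allow general externalities but represent type and action profiles explicitly. Bollini, Castiglioni and Marchesi [6] avoid listing profiles when types are independent and a single task with binary effort is assigned to one agent. To our knowledge, (1) was the best result for the present model.

**Works on implicit priors.** Oracle access to a correlated prior was studied for auctions by Ronen and Saberi [7] and by Dobzinski, Fu and Kleinberg [8]. The query lower bounds in [9, 10] concern making a black-box allocation algorithm truthful. Ours concerns a submodular reward whose non-Bayesian problem is efficiently approximable.

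**Techniques that we borrow.**

- Our algorithm is a continuous greedy [11] with Feldman's distorted objective [13]. The form of (1) goes back to [12], and Deng et al. [14] proved the bound for all $\tau$ for the distorted greedy algorithm.
- Independent types are handled by a correlation-gap argument, as in [15].
- Multiplicative step limits appear in parallel submodular maximization [16, 17]. The trade-off that saves a $\log\log$ factor is in the spirit of [18].
- Simulating a distributed algorithm near one vertex is the idea of Parnas and Ron [19]. Section 5 adds level-wise subsampling, as in [20], and products of estimated ratios, as in [21].
- The lower bound uses the matroids of Balcan and Harvey [22], hidden layers as in [23], and a planted solution as in [24].

## 2 The Bayesian Principal-Multi-Agent Problem

We use the model of [1]. There are agents $N=[n]$, a set $\Theta$ of $k$ types, a finite action set $A$, and a set $\Omega\subset\mathbb R_+^q$ of $m$ outcomes. If agent $i$ has type $s$ and plays $a$, they bear a cost $c_{i,s,a}\in[0,1]$. Their outcome is drawn from $F_{i,s,a}$, independently of the others. Every type has a free action. The type profile $\theta$ is drawn from a prior $\lambda$.

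The reward $g:\mathbb R_+^{nq}\to\mathbb R_+$ is increasing and at most $1$ on $\Omega^n$. It is *submodular* if $g(x)+g(y)\ge g(x\vee y)+g(x\wedge y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is *DR-submodular* if $g(x+w)-g(x)$ is non-increasing in $x$ for every $w\ge0$. The second property implies the first.

### 2.1 Tables and Menus

An *offer* $(p,a)$ consists of payments $p\in\mathbb R_+^\Omega$ and a recommended action. A *table* $\mathcal T$ for agent $i$ maps each report to a lottery over offers, with integrable payments. It is *incentive compatible* (IC) if, for all $s,s'\in\Theta$,
$$\mathbb E_{(p,a)\sim\mathcal T(s)}\big[\langle F_{i,s,a},p\rangle-c_{i,s,a}\big]\ \ge\ \mathbb E_{(p,a)\sim\mathcal T(s')}\max_{a'\in A}\big[\langle F_{i,s,a'},p\rangle-c_{i,s,a'}\big].$$
The case $s'=s$ says that recommendations are obeyed. Mixtures of IC tables are IC. So is the *zero table*, which pays nothing and recommends a free action.

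A *menu* $\Gamma$ maps each reported profile to a lottery over $n$-tuples of offers. It is *DSIC* if, for every $i$ and $\theta_{-i}$, the table faced by agent $i$ is IC. Its utility is $R_\Gamma-P_\Gamma$.

Imposing these constraints only on the support of $\lambda$ gives the same benchmark. Indeed, each type outside the support can be given its favorite lottery among those of the supported types.

### 2.2 On the Representation of Priors and Rewards

We write $|I|$ for the bit size of the outcomes, costs and outcome distributions. A *value oracle* returns $g$ at points where each agent's block is a sum or coordinatewise maximum of a possibly empty collection of outcomes. The algorithm of [1] uses sums, and ours uses maxima.

The input names a set $C\subseteq N$ of possibly correlated agents such that
$$\lambda=\lambda_C\otimes\bigotimes_{i\notin C}\lambda_i .$$
The choice $C=N$ is always allowed. The marginals $\lambda_i$ for $i\notin C$ are explicit. An oracle returns $\lambda_C(z)$ for any $z\in\Theta^C$, up to a common positive factor. This covers Bayesian networks, Markov random fields and mixtures of product distributions. These marginals and all oracle answers have bit length $\mathrm{poly}(|I|)$, and coins of rational bias are available.

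A menu may be too large to write down. An algorithm *implements* it if, on every reported profile, it outputs a sample from that profile's lottery. Preprocessing counts toward its running time and its queries.

## 3 Reducing Menus to Single-Agent Polyhedra

We first record the linear description of IC tables, which follows [2, 3].

**Lemma 1.** For every agent $i$, one can construct in polynomial time a polyhedron $K_i$ and linear maps $X_s:K_i\to\Delta_\Omega$ and $Y_s:K_i\to\mathbb R_+$, for $s\in\Theta$, with the following properties.

1. For every IC table, some $v\in K_i$ is such that each type $s$ has outcome distribution $X_s(v)$ and expected payment $Y_s(v)$.
2. Given $v\in K_i$ and $\kappa\in(0,1)$, one can compute in polynomial time an IC table in which each type $s$ has outcome probabilities at least $(1-\kappa)X_s(v)$ and expected payment at most $Y_s(v)+\kappa$.

A *state* is an element of $Z=\mathrm{supp}(\lambda_C)$. If $C=\emptyset$, there is one state. A *cell* of agent $i$ is a maximal set of states that agree on $C\setminus\{i\}$. For a state $z$ and $v\in K_i$, let
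$$(X^z(v),Y^z(v))=\begin{cases}(X_{z_i}(v),Y_{z_i}(v))&\text{if } i\in C,\\ \sum_s\lambda_i(s)\,(X_s(v),Y_s(v))&\text{if } i\notin C.\end{cases}$$

Suppose that every cell holds a random IC table. On report $\theta$, give agent $i$ the table of their cell that agrees with $\theta$ on $C\setminus\{i\}$, or the zero table if there is none. Then draw the offers independently from these tables. The law of agent $i$'s table depends only on $\theta_{-i}$, so this menu is exactly DSIC. It remains to choose good tables while inspecting few states.

## 4 Bayesian Problems with Submodular Rewards

### 4.1 A Query Lower Bound

We begin by showing that a succinct prior does not suffice for polynomial time.

**Theorem 1.** For infinitely many $n$, there is a family of $n$-agent instances of size $n^{\Theta(1)}$ with the following properties.

1. The instances differ only in their DR-submodular reward. The probabilities of their common prior are computable in polynomial time.
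2. Any algorithm that, on each instance, implements a DSIC menu satisfying (1) with $\epsilon=1/200$ makes $n^{\Omega(\log n/\log\log n)}$ value queries in the worst case.

In these instances, effort can be monitored through one of many signals, each of which a rare type can forge. To limit the forgers' rents, neighboring profiles must use the same signal. Most signals lead to redundant output at one of the two profiles. Discovering this at one profile requires a similar discovery at many neighboring profiles, and the recursion has depth $\Theta(\log n/\log\log n)$.

### 4.2 A Matching Algorithm

Fix $\epsilon\le1/2$ with $1/\epsilon$ an integer, and let $\mathcal G=N\times\Omega$. The algorithm sees the reward through the following object.

**Definition 1 (Relaxation).** A *relaxation* of $g$ is a pair $(f,H)$. The function $f:2^{\mathcal G}\to[0,1]$ is monotone and submodular, and $f(\{(i,\omega_i):i\in N\})=g(\boldsymbol\omega)$ on $\Omega^n$. The function $H:\mathbb R_+^{\mathcal G}\to[0,2]$ is continuously differentiable and satisfies:

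- **(R1)** $\nabla H$ lies in $[0,2]^{\mathcal G}$, and $\nabla H(x)\ge\nabla H(x')$ whenever $x\le x'$.
- **(R2)** $f(S)\le H(x)+\sum_{\ell\in S}\partial_\ell H(x)$ for all $S$ and $x$.
- **(R3)** If outcomes are independent and $\Pr[\omega_i=\omega]\ge x_{i,\omega}$ for all $i,\omega$, then $\mathbb E\,g(\boldsymbol\omega)\ge H(x)-\epsilon$.

A random vector $w\in[0,2]^{\mathcal G}$ is an *accurate estimate* of $\nabla H(x)$ if, with probability at least $1-\epsilon/n$,
$$|w_\ell-\partial_\ell H(x)|\le\epsilon\,\partial_\ell H(x)+\epsilon/n\quad\text{for all }\ell\in\mathcal G .$$
Set
$$W=2|I|+16,\quad \Lambda=8+\big\lceil\sqrt{\ln W}\big\rceil,\quad T=\Big\lceil\frac{\ln W}{\epsilon\ln\Lambda}+\frac{\Lambda+1}{\epsilon^2}\Big\rceil,\quad \gamma_t=(1-1/T)^{T-t}.$$

Each state keeps the outcome probabilities $x$ secured so far and a vector $u$ of *caps* on the next increment. The caps let all cells move simultaneously.

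**Algorithm 1.** Set $x_z^0=0$ and $u_z^0=\mathbf 1/W$ for every state $z$. For $t=1,\dots,T$:

1. Each state $z$ computes an accurate estimate $w_z^t$ of $\nabla H(x_z^{t-1}+u_z^{t-1})$.
2. Each cell $b$ of each agent $i$ uses a fixed deterministic LP solver to find a maximizer $v_b^t\in K_i$ of
$$\phi_b^t(v)=\sum_{z\in b}\lambda_C(z)\Big[\gamma_t\sum_{\omega}w^t_{z,(i,\omega)}\min\big\{X^z_\omega(v),\,Tu^{t-1}_{z,(i,\omega)}\big\}-Y^z(v)\Big].$$
3. For each $z$ and $\ell=(i,\omega)$, let $X^t_{z,\ell}=X^z_\omega(v_b^t)$, where $b$ is the cell of $i$ containing $z$. Call $\ell$ *capped* if $X^t_{z,\ell}\ge Tu^{t-1}_{z,\ell}$, and in that case set $d^t_{z,\ell}=u^{t-1}_{z,\ell}$. Otherwise, let $d^t_{z,\ell}$ be $X^t_{z,\ell}/T$ rounded down to a multiple of $\epsilon/(Tnm)$.
4. Set $x_z^t=x_z^{t-1}+d_z^t$ and $u_z^t=(1-\epsilon)u_z^{t-1}+\Lambda d_z^t$.

Finally, each cell applies Lemma 1 to $\frac1T\sum_tv_b^t$, with $\kappa=\epsilon/n$, to obtain its table.

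A binding cap grows by a factor of at least $\Lambda$, so it binds in few rounds. Unused caps decay, which limits their effect on the gradient.

**Lemma 2.** For any relaxation, the tables of Algorithm 1 define a DSIC menu with utility at least $(1-e^{-\tau})R_\Gamma-\tau P_\Gamma-20\epsilon$, for every DSIC menu $\Gamma$ and every $\tau\in[0,1]$.

Information travels one Hamming step per round, so only states near the report need to be simulated. This gives our main result.

**Theorem 2.** Let $g$ be increasing and submodular, with oracle access as in Section 2.2, and let $\epsilon\in(0,1)$. One can implement a DSIC menu with utility at least
$$(1-e^{-\tau})R_\Gamma-\tau P_\Gamma-\epsilon\qquad\text{for every DSIC menu }\Gamma\text{ and every }\tau\in[0,1]. \tag{2}$$
The running time is
$$\mathrm{poly}(|I|,1/\epsilon)\cdot\min\big\{|Z|,\ (1+k|C|)^{T}\big\},\qquad T=O\Big(\frac{\log|I|}{\epsilon\log\log|I|}+\frac{\sqrt{\log|I|}}{\epsilon^2}\Big).$$

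Call a menu *Bayesian IC* if each agent's table is IC after averaging over the other agents' types.

**Corollary 1.** If types are independent, the running time in Theorem 2 is $\mathrm{poly}(|I|,1/\epsilon)$. Each agent's table then ignores the other reports, and (2) also holds for every Bayesian IC menu $\Gamma$.

## 5 A Polynomial-Time Algorithm for Arbitrary Priors

We now avoid Theorem 1 by restricting the rewards and the size of each agent's problem.

**Definition 2 (Budget-additive mixture).** The reward is a *budget-additive mixture* with $J$ terms if, on $\Omega^n$,
$$g(\boldsymbol\omega)=\sum_{j=1}^J\mu_j\min\Big\{1,\sum_{i\in N}a_{j,(i,\omega_i)}\Big\},$$
where $a_j\in[0,1]^{\mathcal G}$, $\mu_j\ge0$ and $\sum_j\mu_j\le1$. These numbers are given explicitly and count toward $|I|$.

After normalization, this class contains weighted coverage and the best of the agents' individual results. It also contains sums, over products, of bounded increasing concave piecewise-linear returns on total sales.

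**Theorem 3.** Fix $\epsilon>0$ and $c>0$. Suppose that the reward is a budget-additive mixture and $k\cdot\min\{m,J\}\le\log^c|I|$. For every prior given by a probability oracle, a DSIC menu satisfying (2) can be implemented in time polynomial in $|I|$. The exponent depends on $\epsilon$ and $c$.

Algorithm 1 has $O(\log|I|/\log\log|I|)$ rounds, so polylogarithmic branching per round gives polynomial time. The obstacle is that a state must estimate sums over all agents, which a few unknown agents may dominate. These sums change slowly from round to round, and the next lemma exploits this.

**Lemma 3.** Let $\pi^0,\dots,\pi^t$, with $t\le T$, be non-negative vectors such that $\pi^0$ is explicit and $\pi^{s-1}/G\le\pi^s\le G\pi^{s-1}$. For $\delta,\nu\in(0,1)$, one can estimate $\|\pi^t\|_1$ within a factor $1\pm\delta$ with probability at least $1-\nu$. The procedure reads at most $B^{t-s+1}$ entries of $\pi^s$ for each $s\ge1$, where $B=O(G^2T^2\delta^{-2}\log(2T/\nu))$.

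## A Proofs Omitted from Section 3

**Proof of Lemma 1.** Drop the index $i$. Let $A_s$ be the set of actions that are best responses of type $s$ to some payment vector. Linear programming finds $A_s$, and such a vector $p^{s,a}$ for each $a\in A_s$.

The variables are $\xi_{s,a}\ge0$ and $y_{s,a}\in\mathbb R_+^\Omega$ for $a\in A_s$. We require $\sum_a\xi_{s,a}=1$ and, for all $s,s'$,
$$\sum_{a\in A_s}\big(\langle F_{s,a},y_{s,a}\rangle-\xi_{s,a}c_{s,a}\big)\ge\sum_{a\in A_{s'}}\max_{a'\in A}\big(\langle F_{s,a'},y_{s',a}\rangle-\xi_{s',a}c_{s,a'}\big).$$
Auxiliary variables linearize the maxima. Set $X_s=\sum_a\xi_{s,a}F_{s,a}$ and $Y_s=\sum_a\langle F_{s,a},y_{s,a}\rangle$.

Given an IC table, let $\xi_{s,a}$ be the probability of recommending $a$ on report $s$, and let $y_{s,a}=\mathbb E[p\,\mathbf 1\{a\text{ is recommended}\}]$ on that report. Obedience excludes actions outside $A_s$. The constraints hold because a maximum of expectations is at most the expected maximum. This proves the first claim.

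For the second, consider the table that picks a uniform pair $(s,a)$ with $a\in A_s$ and offers $p^{s,a}$ regardless of the report. It recommends a best response of the reported type, choosing $a$ on report $s$. This table is IC, and its point $v^0$ has all $\xi_{s,a}>0$.

Mix $v^0$ into $v$ with weight $\kappa/(1+\max_sY_s(v^0))$. All $\xi_{s,a}$ are now positive. On report $s$, make the offer $(y_{s,a}/\xi_{s,a},a)$ with probability $\xi_{s,a}$. The constraints say exactly that this table is IC, and the stated bounds follow by linearity. ∎

## B Proof of Theorem 1

Notation in this appendix is local. We build a random instance with rewards in $[0,2]$, and halve rewards and costs at the end. For a large integer $D$, set
$$d=D^2,\quad n=D^8,\quad \beta=\Big\lfloor\frac n{\ln n}\Big\rfloor,\quad \rho=\frac\beta{8n},\quad M=\Big\lceil\frac{2n}\beta\Big\rceil,\quad L=\Big\lfloor\frac{\ln D}{2\ln(1/\rho)}\Big\rfloor .$$
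Also set $\eta=1/11$, $\zeta=n^{-4}$ and $\delta=1/\ln n$. Then $L=\Theta(\log n/\log\log n)$ and $L\beta=o(n)$. For large $D$, we have $L\le M$ and $4Mn/D\le\beta/4$.

### Construction

**Addresses and labels.** Split the agents into $d$ equal groups, and let $h(i)\in[d]$ be the group of $i$. The *address* of $\theta\in\{0,1\}^n$ is $v(\theta)=\sum_i\theta_i\mathbf e_{h(i)}\bmod 2$, a vertex of the $d$-dimensional cube.

Let $\mathbb F$ be a prime field of order in $(n,2n]$. The *labels* are $\Sigma=\mathbb F\times[D]$. A label is *available* to $i$ at $v$ if its first component equals $\sum_{h\ne h(i)}v_h\,i^h$. The same $D$ labels are available to $i$ at $v$ and at $v\oplus\mathbf e_{h(i)}$.

A *slot* is a triple $(i,\{v,v\oplus\mathbf e_{h(i)}\},\sigma)$ with $\sigma$ available. Let $U_v$ be the set of pairs $(i,\sigma)$ available at $v$. We identify these pairs with the slots at $v$.

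For $v\ne v'$, at most one group $h$ is such that $v$ and $v'$ differ only in coordinate $h$. In every other group, availability agrees only at the roots of a nonzero polynomial of degree at most $d$. Hence
$$|U_v\cap U_{v'}|\le D(n/d+d^2)\le 2n/D. \tag{3}$$

**Outcomes, actions and types.** Outcome vectors have one coordinate for each *key* $\kappa\in[n]$, one for each label, and one *signal* coordinate for each label. The outcomes are $0$, the vectors $o_{\kappa,\sigma}=\mathbf e_\kappa+\mathbf e_\sigma$, and the unit signal vectors $\mathrm{sig}_\sigma$.

The *normal* types $0$ and $1$ are identical. They have two actions for each pair $(\kappa,\sigma)$.

- The *careful* action costs $\eta/n$. It yields $o_{\kappa,\sigma}$ with probability $1-\zeta$, and $\mathrm{sig}_\sigma$ otherwise.
- The *sloppy* action is free. It yields $o_{\kappa,\sigma}$ with probability $(1-\zeta)/2$, and $0$ otherwise.

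Each label $\sigma$ also has a *forger* type, for which every action is free and yields $\mathrm{sig}_\sigma$.

**Prior.** Each profile in $\{0,1\}^n$ has weight $1$. A *line* is a pair $(i,\theta_{-i})$ with $\theta_{-i}$ normal. It determines an edge of the cube and the labels available to $i$. The profile in which $i$ is the forger of $\sigma$ on this line has weight $\zeta$ if $\sigma$ is available, and $2\zeta$ otherwise. All other profiles have weight zero.

The total weight is $2^n+n2^{n-1}\zeta(2|\Sigma|-D)=(1+o(1))2^n$. In particular, the prior is computable in polynomial time.

**Reward from keys.** Draw independent uniform keys $\kappa_i^*$, and let $O=\{(i,\kappa_i^*):i\in N\}$. Let $\chi(x)=e^{-x}$ on $[0,\delta]$ and $\chi(x)=e^{-\delta}(1+\delta-x)$ on $[\delta,1]$. For $S\subseteq N\times[n]$, define
$$f_1(S)=\min\big\{1-\delta,\ 1-e^{-|S\setminus O|/n}\chi(|S\cap O|/n)\big\}.$$
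Both factors in the product are positive, decreasing and convex in their respective counts. Hence $f_1$ is monotone and submodular. We have $f_1(O)=1-\delta$. Since $\chi(x)\le e^{-x}$,
$$f_1(S)=\min\{1-\delta,1-e^{-|S|/n}\}\quad\text{if }|S\cap O|\le\delta n\text{ or }|S|\ge n\ln n. \tag{4}$$

**Reward from labels.** Give each slot an independent *level* in $[L+1]$, with $\Pr[\text{level}>j]=\rho^j$ for $j\le L$. Slots of level $L+1$ are *good*.

For $j\in[L]$ with $j\equiv\sum_hv_h\pmod2$, the *flat* $U_{v,j}\subseteq U_v$ consists of the slots at $v$ of level $j$. Thus every slot that is not good lies in a flat at one of its endpoints. Flats are distinguished by their names $(v,j)$. By (3), any two share at most $2n/D$ elements.

For $S\subseteq N\times\Sigma$ and a collection $\mathcal J$ of flats, let
$$\Psi(S,\mathcal J)=\Big|S\cup\bigcup\mathcal J\Big|-\sum_{U\in\mathcal J}(|U|-\beta),\qquad r(S)=\min\Big\{n,\min_{|\mathcal J|\le M}\Psi(S,\mathcal J)\Big\}.$$
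Call a flat *heavy* for $S$ if it contains more than $\beta/2$ elements of $S$.

**Claim 1.** The function $r$ is a matroid rank function. The minimum defining $r(S)$ may be restricted to collections of flats that are heavy for $S$.

*Proof.* For $|\mathcal J|\le2M$, the overlap bound gives $\Psi(S,\mathcal J)\ge|\mathcal J|\beta/2$. Thus $r(\emptyset)=0$, and allowing $|\mathcal J|\le2M$ does not change $r$. Also, $r$ is integral and monotone, with increments at most one.

If $r(S)=n$ or $r(S')=n$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise, take minimizers $\mathcal J,\mathcal J'$. The function $\Psi$ is a coverage function minus a modular function, jointly in its arguments. Therefore
$$r(S)+r(S')\ge\Psi(S\cup S',\mathcal J\cup\mathcal J')+\Psi(S\cap S',\mathcal J\cap\mathcal J')\ge r(S\cup S')+r(S\cap S').$$
Finally, deleting a non-heavy flat $U$ from $\mathcal J$ lowers $\Psi$ by
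$$\beta-\Big|U\cap\Big(S\cup\bigcup(\mathcal J\setminus\{U\})\Big)\Big|\ge\beta/2-2Mn/D\ge0.\qquad∎$$

At an integer point, let $S_1$ and $S_2$ be the sets of positive key and label coordinates. Define
$$g=f_1(S_1)+\eta\,r(S_2)/n .$$
Elsewhere, truncate each coordinate at $1$ and take the multilinear extension. The result is increasing and DR-submodular. All oracle queries are at integer points.

### Completeness

For each agent $i$ and each cube edge in direction $h(i)$, pick a good slot if one exists, and any slot otherwise. Let $\sigma$ be its label. On the corresponding lines, pay $\eta/(n\zeta)$ for $\mathrm{sig}_\sigma$ regardless of the report, and recommend the careful action $(\kappa_i^*,\sigma)$. Use the zero table if another agent reports a forger type. This menu $\Gamma$ is DSIC.

On each line, the two normal profiles receive $\eta/n$ each. The forger receives $\eta/n$ after weighting. Hence $P_\Gamma\le3\eta/2$.

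Each choice finds a good slot with probability $1-(1-\rho^L)^D\ge1-e^{-\sqrt D}$. The chosen good slots at $v$ avoid the flats at $v$, and by (3) no other flat is heavy for them. By Claim 1, their rank equals their number. At a normal profile, all agents produce their recommended key and label with probability at least $1-n\zeta$. Averaging over the instance gives $\mathbb E R_\Gamma\ge1+\eta-o(1)$, and so
$$\mathbb E[(1-1/e)R_\Gamma-P_\Gamma]\ge1-1/e-\eta+\eta(1/2-1/e)-o(1). \tag{5}$$

### Soundness

For a menu, draw a uniform normal profile and then its offers. Let $\varphi$ be the expected fraction of agents whose recommended label gives a good slot at that profile's address. Call the offers *lucky* if more than $\delta n$ agents are recommended their key $\kappa_i^*$.

**Claim 2.** Every DSIC menu has utility at most $1-1/e-\eta+\eta\varphi+\Pr[\text{lucky}]+o(1)$.

*Proof.* Fix a normal profile and its offers. Let $(\kappa_i,\sigma_i)$ be the key and label recommended to $i$, and let $p_i$ be the payments. Put $y_i=0$ if the recommended action is sloppy. Otherwise, put
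$$y_i=\min\{1,\ n\zeta\,p_i(\mathrm{sig}_{\sigma_i})/\eta\}.$$
A careful agent must weakly prefer their action to its sloppy version, so
$$\tfrac12(1-\zeta)\,p_i(o_{\kappa_i,\sigma_i})+\zeta\,p_i(\mathrm{sig}_{\sigma_i})\ge\eta/n .$$
Their expected payment is therefore at least $(2-y_i)\eta/n$.

By (4) and concavity,
$$f_1(S_1)\le1-1/e-\frac{n-|S_1|}{en}+\mathbf 1\{\text{lucky}\}.$$
Each sloppy agent lowers this bound by at least $1/(2en)\ge(2-y_i)\eta/n$ in expectation.

Let $z_i$ indicate that $(i,\sigma_i)$ lies in no flat at the profile's address. Taking these flats as $\mathcal J$ gives $r(S_2)\le\sum_iz_i+L\beta$. Since $z_i\le1-y_i+y_iz_i$, the utility from these offers is at most
$$1-1/e-\eta+\frac\eta n\sum_iy_iz_i+\mathbf 1\{\text{lucky}\}+o(1). \tag{6}$$

Now fix a line of agent $i$ and a label $\sigma$. Let $Y_0,Y_1$ be the values of $\mathbb E[y_i\mathbf 1\{\sigma_i=\sigma\}]$ at the line's two normal profiles. The forger of $\sigma$ can report either normal type. By DSIC, their expected payment is at least $\frac{\eta}{n\zeta}\max\{Y_0,Y_1\}$.

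Compare this payment with the contribution of $(i,\sigma)$ to the sum in (6), added over the two profiles.

- If $\sigma$ is unavailable, the contribution is at most $\frac{2\eta}n\max\{Y_0,Y_1\}$. The forger has weight $2\zeta$, so their payment cancels it.
- If $\sigma$ is available but not good, then $z_i=0$ at one endpoint. The contribution is at most $\frac\eta n\max\{Y_0,Y_1\}$, and the forger, of weight $\zeta$, again cancels it.

Only good slots remain, and they contribute at most $\eta\varphi$. Forger profiles contribute $o(1)$ to the expected reward. ∎

**Claim 3.** If an algorithm makes at most $n^{L/10}$ value queries on every run, then $\varphi$ and $\Pr[\text{lucky}]$ are $o(1)$ on average over the instance.

*Proof.* Fix the report. The matroid greedy algorithm evaluates $r$ using at most $n|\Sigma|$ *small queries*, meaning evaluations on sets of size at most $n$. A small query $S$ *touches* $v$ if $|S\cap U_v|>\beta/2$.

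A small query touches fewer than $2M$ vertices. Otherwise, by (3), each of $2M$ touched vertices would account for more than $\beta/4$ elements of $S$ not shared with the others. This would give $|S|>n$.

*An ideal run.* In this run, flats are gradually *revealed*. A flat $U_{v,j}$ is *unlocked* if $j=1$, or if $U_{v',j-1}$ has been revealed for at least
$$\Delta=\lfloor\beta D/(4n)\rfloor$$
neighbors $v'$ of $v$. On a small query, reveal all flats at touched vertices that were unlocked before the query. Answer using the formula for $r$ restricted to revealed flats. Answer all evaluations of $f_1$ by the formula in (4).

Revealing a flat tests, for each slot at its vertex, whether that slot has a given level. Hence the levels remain independent conditional on any history of the ideal run.

*Locked flats are rarely heavy.* Condition on the history before a small query $S$, and let $U_{v,j}$ be locked. Each cube edge carries $n/D$ slots. At most $\Delta n/D\le\beta/4$ slots at $v$ therefore lie on edges whose other endpoint has a revealed flat of level $j-1$.

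For every other slot at $v$, neither level $j-1$ nor level $j$ has been tested. Its conditional probability of having level $j$ is at most
$$\Pr[\text{level}=j]/\Pr[\text{level}=j-1]=\rho .$$
Since $\rho|S|\le\beta/8$, a Chernoff bound shows that $U_{v,j}$ is heavy with probability at most $e^{-\beta/24}$.

Heavy flats occur only at touched vertices. By a union bound and Claim 1, all ideal answers about $r$ are correct with probability $1-o(1)$.

The ideal run is independent of $O$. A fixed set of size less than $n\ln n$ meets $O$ in more than $\delta n$ elements with probability $e^{-\Omega(\delta n)}$. Thus, with probability $1-o(1)$, all answers about $f_1$ are correct and the output is not lucky. The ideal and real runs therefore agree with probability $1-o(1)$.

*No flat of level $L$ is revealed.* Suppose that one is. Follow the unlocking rule downward, using a new cube direction at each step. This gives at least $(\Delta-L)^{L-1}$ walks ending at revealed flats of level $1$. At most $(L-1)!$ of them share an endpoint. For large $n$, the number of revealed flats is then at least
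$$\big((\Delta-L)/L\big)^{L-1}\ge n^{(L-1)/9}.$$
But the ideal run reveals at most $n^{L/10}\cdot n|\Sigma|\cdot2ML\le n^{L/10+3}$ flats, a contradiction for large $n$.

Level $L$ is therefore never tested. Given the final ideal history, each slot is good with probability at most $\rho/(1-\rho)=o(1)$. The recommendations are determined by that history and the algorithm's coins, so the claim follows. ∎

Consider an algorithm that implements a DSIC menu on every instance and uses at most $n^{L/10}$ queries. By Claims 2 and 3, its average utility is at most $1-1/e-\eta+o(1)$. By (5), on some instance it falls short of $(1-1/e)R_\Gamma-P_\Gamma$ by at least $\eta(1/2-1/e)-o(1)>0.011$. After halving rewards and costs, the shortfall exceeds $1/200$. ∎

## C Proofs Omitted from Section 4.2

**Proof of Lemma 2.** The menu is DSIC by Section 3. Fix a DSIC menu $\Gamma$.

*The benchmark.* For a cell $b$ of agent $i$, average $i$'s table under $\Gamma$ over the types of the agents outside $C\cup\{i\}$. The result is IC, so it gives a point $v_b^*\in K_i$. By independence, for $z\in b$, the values $X^z(v_b^*)$ and $Y^z(v_b^*)$ are $i$'s outcome distribution and expected payment under $\Gamma$, conditional on $\theta_C=z$.

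Draw $z\sim\lambda_C$. Conditional on $z$, draw the outcome set $O=\{(i,\omega_i):i\in N\}$ of $\Gamma$, independently of the algorithm's coins. Expectations below cover all this randomness, and we drop the subscript $z$.

Let $Q^t$ be the set of capped elements in round $t$, and let $Y^t$ be the total payment at $z$ under the points $v_b^t$. Write $H_t=H(x^t)$ and $\hat X^t=\min\{X^t,Tu^{t-1}\}$. The expected sum of all the cells' optimal values is
$$\Phi_t=\mathbb E\big[\gamma_t\langle w^t,\hat X^t\rangle-Y^t\big].$$
The zero table shows that $\Phi_t\ge0$.

Let $\nabla^t=\nabla H(x^{t-1}+u^{t-1})$. For any random vector $a\ge0$ with $\|a\|_1\le n$, accuracy gives
$$\mathbb E|\langle w^t-\nabla^t,a\rangle|\le\epsilon\,\mathbb E\langle\nabla^t,a\rangle+3\epsilon. \tag{7}$$

*Comparing a cell with the benchmark.* Move from $v_b^t$ toward $v_b^*$. For an uncapped element $\ell=(i,\omega)$, the right derivative of the minimum in $\phi_b^t$ is $X^z_\omega(v_b^*)-\hat X^t_\ell$. For a capped element, it is at least $-\hat X_\ell^t$. By optimality, the right derivative of $\phi_b^t$ is non-positive. Summing over cells and applying (7) and (R2), we get
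$$\Phi_t\ge\gamma_t\,\mathbb E\sum_{\ell\in O\setminus Q^t}w^t_\ell-P_\Gamma\ge\gamma_t\,\mathbb E\big[f(O\setminus Q^t)-H(x^{t-1}+u^{t-1})\big]-P_\Gamma-4\epsilon .$$
Therefore
$$\Phi_t+\gamma_t\mathbb E H_{t-1}\ge\gamma_tR_\Gamma-P_\Gamma-\alpha_t-\beta_t-4\epsilon, \tag{8}$$
where
$$\alpha_t=\mathbb E[f(O)-f(O\setminus Q^t)]\ge0,\qquad \beta_t=\mathbb E[H(x^{t-1}+u^{t-1})-H_{t-1}]\ge0 .$$

*Caps rarely bind.* When an element is capped, its cap is at most $1$ and is then multiplied by at least $\Lambda$. In every round it is multiplied by at least $1-\epsilon$. If the element is capped $j\ge1$ times, then at the last such time
$$W^{-1}\Lambda^{j-1}(1-\epsilon)^T\le1 .$$
Since $\ln\Lambda>2$ and $-\ln(1-\epsilon)\le2\epsilon$, this gives $j\le1+\ln W/\ln\Lambda+\epsilon T\le2\epsilon T$.

Order $O$ arbitrarily, and let $y_\ell$ be the successive marginal values of its elements. They sum to at most $1$. Submodularity gives $f(O)-f(O\setminus Q^t)\le\sum_{\ell\in O\cap Q^t}y_\ell$. Hence $\sum_t\alpha_t\le2\epsilon T$.

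*Caps distort little.* Unrolling the update gives
$$u^t=(1-\epsilon)^tu^0+\Lambda\sum_{s\le t}(1-\epsilon)^{t-s}d^s .$$
By (R1), we have $H(x^t+u^t)-H_t\le\langle\nabla H(x^t),u^t\rangle$ and $\langle\nabla H(x^t),u^0\rangle\le2nm/W\le1$. For $s\le t$, we also have
$$\langle\nabla H(x^t),d^s\rangle\le\langle\nabla H(x^s),d^s\rangle\le H_s-H_{s-1}.$$
Summing the geometric series yields $\sum_t\beta_t\le(1+2\Lambda)/\epsilon\le2\epsilon T$.

*The algorithm's gain.* Since $d^t\le u^{t-1}$, property (R1) gives $H_t-H_{t-1}\ge\langle\nabla^t,d^t\rangle$. Moreover, $\|\hat X^t-Td^t\|_1\le\epsilon$ and $\|Td^t\|_1\le n$. By (7),
$$\mathbb E\langle w^t,\hat X^t\rangle\le(1+\epsilon)T\,\mathbb E[H_t-H_{t-1}]+5\epsilon .$$
The choice of $\gamma_t$ gives the identity
$$\gamma_t(H_t-H_{t-1})=\gamma_tH_t-\gamma_{t-1}H_{t-1}-\gamma_tH_{t-1}/T .$$
Let $\bar Y=\frac1T\sum_t\mathbb EY^t$. Summing over rounds and using $0\le H\le2$, we obtain
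$$\mathbb EH_T-\bar Y\ge\frac1T\sum_{t=1}^T\big(\Phi_t+\gamma_t\mathbb EH_{t-1}\big)-7\epsilon .$$

*Combining the bounds.* Every summand is non-negative. Keep the last $j=\lfloor\tau T\rfloor$ summands and apply (8). We have
$$\frac1T\sum_{t>T-j}\gamma_t=1-(1-1/T)^j\ge1-e^{-\tau}-\epsilon .$$
It follows that $\mathbb EH_T-\bar Y\ge(1-e^{-\tau})R_\Gamma-\tau P_\Gamma-16\epsilon$.

Conditional on $z$ and the tables, the agents' outcomes under our menu are independent. Their probabilities are at least $(1-\epsilon)x^T$, because $x^T\le\frac1T\sum_tX^t$. By (R3) and the concavity of $H$ along non-negative rays, the expected reward is at least $\mathbb EH_T-3\epsilon$. The expected payment is at most $\bar Y+\epsilon$. ∎

**Proof of Theorem 2.**

*A relaxation.* For $S\subseteq\mathcal G$, let $\vee S$ be the vector whose $i$-th block is the coordinatewise maximum of $\{\omega:(i,\omega)\in S\}$, or $0$ if this set is empty. Put $f(S)=\min\{1,g(\vee S)\}$. We have
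$$\vee(S\cup S')=(\vee S)\vee(\vee S'),\qquad \vee(S\cap S')\le(\vee S)\wedge(\vee S').$$
Thus $S\mapsto g(\vee S)$ is monotone and submodular, and so is its truncation $f$.

Let $\mathcal R$ contain each $\ell$ independently with probability $1-e^{-x_\ell}$, and put $H(x)=\mathbb Ef(\mathcal R)$. Then
$$\partial_\ell H(x)=\mathbb E[f(\mathcal R\cup\{\ell\})-f(\mathcal R)].$$
Monotonicity and submodularity give (R1) and (R2).

For (R3), replace each agent's part of $\mathcal R$ by their actual outcome, one agent at a time. Fix the set $S$ contributed by the other agents. Agent $i$'s part of $\mathcal R$ adds, in expectation, at most
$$\sum_\omega x_{i,\omega}\big(f(S\cup\{(i,\omega)\})-f(S)\big).$$
Their actual outcome adds at least this much, which proves (R3).

Accurate estimates come from $\mathrm{poly}(|I|,1/\epsilon)$ samples of $\mathcal R$, using rational approximations of the inclusion probabilities. We round the estimates to multiples of $\epsilon/(2n)$. Lemma 2, with $\epsilon$ rescaled, now gives (2).

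*Running time.* Give each estimate its own coins. A cell's choice in round $t$ depends only on its states after round $t-1$ and their coins. A state's update depends only on its own vectors and the cells containing it. By induction, the tables needed at report $\theta$ depend only on states within Hamming distance $T$ of $\theta_C$. There are at most $\min\{|Z|,(1+k|C|)^T\}$ such states, and each cell is found with at most $k$ prior queries.

Evaluate these dependencies recursively, storing each result. The output has exactly the law that it has under a global run of Algorithm 1. The rounding in step 3 and the integrality of $\Lambda$ and $1/\epsilon$ keep all bit lengths polynomial. Each state and round therefore costs polynomial time.

When $|Z|$ is polynomial, one can also obtain an explicit menu with high probability, as in [1]. Each global run gives an explicit DSIC menu of utility at most $1$. By Markov's inequality, it meets (2) up to a further $\epsilon$ with probability $\Omega(\epsilon)$. Repeat the run, estimate the utilities by sampling, and keep the best menu. ∎

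**Proof of Corollary 1.** Take $C=\emptyset$. There is one state, and each agent has one cell. The proof of Lemma 2 uses the incentive constraints of $\Gamma$ only to show that its averaged tables are IC. For $C=\emptyset$, this is the definition of Bayesian IC. ∎

## D Proofs Omitted from Section 5

**Proof of Lemma 3.** The cases $t=0$ and $\pi^0=0$ are trivial. Otherwise, draw $B^t$ independent indices with probabilities proportional to $\pi^0$.

Stage $s$ starts with $B^{t-s+1}$ independent indices distributed proportionally to $\pi^{s-1}$. Keep each index $\ell$ with probability $\pi^s_\ell/(G\pi^{s-1}_\ell)$. An index is kept with overall probability
$$q_s=\frac{\|\pi^s\|_1}{G\|\pi^{s-1}\|_1}\ge G^{-2}.$$
Conditional on which positions are kept, their indices are independent and distributed proportionally to $\pi^s$.

By a Chernoff bound, the kept fraction $\hat q_s$ is within a factor $1\pm\delta/(2T)$ of $q_s$, except with probability $\nu/T$. Since we may take $B\ge2G^2$, at least $B^{t-s}$ indices then remain. Pass the first $B^{t-s}$ of them to the next stage. At the end, return $\|\pi^0\|_1\prod_s(G\hat q_s)$, which has the required accuracy. ∎

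**Proof of Theorem 3.** Take $C=N$.

*A relaxation.* Let
$$f(S)=\sum_j\mu_j\min\Big\{1,\sum_{\ell\in S}a_{j,\ell}\Big\},\qquad H(x)=\sum_j\mu_j\psi(\langle a_j,x\rangle),\qquad \psi(y)=1-e^{-y}+\frac{\epsilon y}{1+y}.$$
Property (R1) holds because $\psi$ is increasing and concave, with $\psi'\le2$. Property (R2) follows from $\min\{1,a\}\le1-e^{-y}+e^{-y}a$. For (R3), independent variables $V_i\in[0,1]$ satisfy
$$\mathbb E\min\Big\{1,\sum_iV_i\Big\}\ge1-\prod_i(1-\mathbb EV_i)\ge1-e^{-\sum_i\mathbb EV_i}.$$

The last term of $\psi$ prevents $\psi'$ from decaying too fast. Direct calculation gives
$$\frac{\epsilon}{(1+y)^2}\le\psi'(y)\le\frac3{(1+y)^2},\qquad y\,|\psi''(y)|\le\frac4\epsilon\,\psi'(y). \tag{9}$$

*Accurate estimates.* Fix a state, and write $h^s=x^s+u^s$. Since $0\le d^s\le u^{s-1}$,
$$(1-\epsilon)h^{s-1}\le h^s\le(\Lambda+2)h^{s-1}.$$
Apply Lemma 3 to the vectors $(a_{j,\ell}h^r_\ell)_\ell$ for $r\le s$, with $G=\Lambda+2$ and $\delta=\epsilon^2/100$. This estimates $\langle a_j,h^s\rangle$. By the second bound in (9), we obtain a rational number $\hat y_j^s$ within a factor $1\pm\epsilon/3$ of $\psi'(\langle a_j,h^s\rangle)$.

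Suppose that all these estimates succeed. By the first bound in (9), $\hat y_j^s$ and $\hat y_j^{s-1}$ differ by a factor of at most $6(\Lambda+2)^2/\epsilon$. Apply Lemma 3 again, with $\delta=\epsilon/3$, to the vectors $(\mu_ja_{j,\ell}\hat y_j^s)_j$ for $s\le t-1$. This estimates $\partial_\ell H(h^{t-1})$ within a factor $1\pm\epsilon$. If $J<m$, we instead compute all $J$ values $\hat y_j^{t-1}$ and form these sums directly.

Clip the result to $[0,2]$ and round it to a multiple of $\epsilon/n$ to obtain $w^t_\ell$. Each estimate has its own coins and is stored once computed. If a procedure runs out of samples or meets an invalid ratio, it returns $1$. With $\nu=\epsilon/(n(JT+nm))$, a union bound shows that $w^t$ is accurate. Lemma 2 then gives exact DSIC and, after rescaling $\epsilon$, the bound (2).

*Running time.* Let $B$ be the larger of the two parameters from Lemma 3. For fixed $\epsilon$, it is polylogarithmic in $|I|$.

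A *call* $(b,t)$ computes the first $t$ choices of cell $b$. It also returns the resulting entries of $x$ and $u$ for that cell's agent at the states of $b$. The call invokes $(b,t-1)$ and needs at most $km$ estimates $w^t_{z,\ell}$.

Each such estimate reads at most $B^{t-s}$ values $\hat y^s$, for $1\le s<t$. Each of those reads at most $B^{s-r+1}$ entries of $h^r$, for $1\le r\le s$, and each entry costs one call with round index $r$. If $J<m$, only the $kJ$ values $\hat y^{t-1}$ are needed. In both cases, a call with index $t$ directly makes at most $B_1^{t-r}$ calls with index $r<t$, where
$$B_1=2k\min\{m,J\}\,TB^2 .$$
The total number $N_t$ of calls therefore satisfies $N_0=1$ and $N_t\le1+\sum_{r<t}B_1^{t-r}N_r$. By induction, $N_t\le(3B_1)^t$.

Each call does $\mathrm{poly}(|I|)\,B^{O(T)}$ further work, and a report requires at most $n$ calls with index $T$. Since results are stored, the output has the law of the global run. Finally, $\log B_1=O(\log\log|I|)$ and $T=O(\log|I|/\log\log|I|)$. The total time is thus $\mathrm{poly}(|I|)\,B_1^{O(T)}=|I|^{O(1)}$. ∎
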